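# Extensible Universal Hash Functions and Denser Infinite $B_t$ Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hash function on the natural numbers is *extensible* if, for every $n$, its values on $n$-bit inputs are determined by a finite prefix of one infinite seed. The Hankel hash function of Calderbank, Gilbert, Levchenko, Muthukrishnan and Strauss has this property. When $n$ is fixed in advance, $(2t+1)$-universal hashing needs about $tn$ seed bits. The greedy extensible construction uses about $(2t-1)n$, as does the Hankel function for $t=2$. We ask whether this near doubling is necessary.

It is not. For every fixed $t\ge3$ we give a polynomial-time extensible $(2t+1)$-universal hash function that uses at most $1.915\,tn+O(1)$ seed bits. The 7-universal case is range-summable over affine spaces. A separate, non-constructive argument gives 5-universal hashing with $2.42n+O(1)$ bits.

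In large characteristic, the first construction yields explicit infinite $B_t$ sequences of integers with at least $N^{1/(1.915t)}$ terms up to $N$, for all large $N$. This improves Cilleruelo's exponent for every $t\ge13$. To our knowledge it is the first improvement on the greedy exponent $1/(2t-1)$ by a factor that stays bounded away from 1 as $t$ grows.

## 1 Introduction

A universal hash function, in the sense of Wegman and Carter [15], is normally built for a domain whose size is known beforehand. The seed length is then well understood: for fixed $t$, hashing $n$-bit strings to $(2t+1)$-wise independent bits takes $tn\pm O(1)$ random bits [1, 5]. The optimal construction computes in the field with $2^n$ elements, so the functions for $n$ and for $n+1$ are unrelated. An algorithm that meets a longer input than it expected cannot switch from one to the other without changing the hash values it has already used.

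Calderbank, Gilbert, Levchenko, Muthukrishnan and Strauss [3] introduced a 5-universal function that does not have this problem. Their Hankel hash function can be written as

$$h(x)=c+\sum_i w_ix_i+\sum_{i<j}q_{i+j}\,x_ix_j \pmod 2,$$

where $x_1,x_2,\ldots$ are the bits of $x$. It was designed for fast evaluation and range-summation. But the formula never mentions $n$, so it defines a single 5-universal function on all natural numbers, and each additional input bit calls for three more seed bits. We call such a function *extensible*.

The Hankel function uses $3n-2$ seed bits where about $2n$ would do for a fixed domain. For general $t$, a greedy construction uses about $(2t-1)n$ bits where $tn$ would do. Must a hash function nearly double its seed if it is not told the size of its domain? We have not found this question in the literature. Our results are as follows.

1. For every $t\ge3$ we construct a polynomial-time extensible $(2t+1)$-universal function with at most $(\sqrt2+\frac12)tn+O(1)$ seed bits. For $t=3$ it needs $4.83n+O(1)$ bits and, like the Hankel function, is range-summable over affine spaces.

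2. The same construction gives explicit infinite $B_t$ sequences of integers. For every $t\ge13$, their density exponent exceeds that of Cilleruelo [6], which is the best previous one known to us.

3. We adapt two arguments from additive number theory to hashing. One shows, non-constructively, that the Hankel function's $3n$ can be lowered to $2.42n+O(1)$. The other shows that extensibility is not free: for even $t$, at least $tn+\log_2n-O(1)$ bits are needed for infinitely many $n$.

We do not determine the optimal coefficient of $n$.

Section 2 gives the definitions and reviews earlier work. Section 3 contains the main construction, and Section 4 the non-constructive one, which is better for small $t$. Section 5 treats $B_t$ sequences, and Section 6 lists open problems. The lower bound is proved in the Appendix.

## 2 Definitions and Preliminaries

Throughout, $\mathbb N=\{0,1,2,\ldots\}$. Implied constants may depend on $t$ and $\epsilon$, and "polynomial time" refers to fixed $t$ and $\epsilon$.

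**Extensible Hashing.** A function $h:\mathbb N\times\{0,1\}^\infty\to\{0,1\}$ is *$k$-universal* if, for a uniformly random seed $\sigma$, its values at any $k$ distinct points are independent uniform bits. It is *extensible* if for every $n$ there is an $s$ such that all the values $h(x;\sigma)$ with $x<2^n$ depend only on $\sigma_1,\ldots,\sigma_s$. We write $s(n)$ for the least such $s$, and call $\limsup s(n)/n$ the *rate* of $h$.

Following [3], we say that $h$ is *range-summable over affine spaces* if the integer sum of $h(x;\sigma)$ over any given affine subspace of $\mathbb F_2^n$ can be computed in polynomial time. This covers sums over subcubes and over intervals.

Our constructions use the standard passage from parity checks to hash functions.

**LEMMA 2.1.** *Let $I_1\subseteq I_2\subseteq\cdots$ be finite sets with union $I$. Suppose that $v(x)\in\mathbb F_2^I$ is supported in $I_n$ whenever $x<2^n$, and that $\sum_{x\in X}v(x)\ne0$ for every nonempty $X\subset\mathbb N$ of size at most $k$. Then $h(x;\sigma)=\langle v(x),\sigma\rangle$ is extensible and $k$-universal, with $s(n)\le|I_n|$.*

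*Proof.* Index the seed by $I$, listing $I_1$ first, then $I_2\setminus I_1$, and so on. Any $k$ of the vectors are linearly independent, so their inner products with $\sigma$ are independent and uniform. ∎

For example, choose each vector to be the smallest one, read as a binary number, that is not a sum of at most $2t-1$ earlier vectors. Then add one coordinate equal to 1 in every vector. This *greedy* function is $(2t+1)$-universal and has rate at most $2t-1$. The bound for fixed domains [1, 5] shows that no rate below $t$ is possible.

**Infinite $B_t$ Sequences.** A set $A$ of positive integers is a *$B_t$ sequence* if distinct multisets of $t$ elements of $A$ have distinct sums. The case $t=2$ is that of Sidon sequences. Let $A(N)=|A\cap[1,N]|$.

Here the corresponding gap is classical. Counting gives $A(N)=O(N^{1/t})$, and Bose and Chowla [2] attain this order for each $N$ separately. For one infinite set and all $N$, the greedy algorithm gives the exponent $1/(2t-1)$. Ruzsa [12] raised the exponent to $\sqrt2-1$ for $t=2$. Cilleruelo and Tesoro [7] for $t=3,4$, and Cilleruelo [6] for all $t$, obtained $A(N)=N^{1/G_t+o(1)}$, where

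$$G_t=t-1+\sqrt{(t-1)^2+1}. \tag{2.1}$$

Since $2t-2<G_t<2t-1$, the ratio of this exponent to the greedy one tends to 1.

In the other direction, Erdős (see [14]) showed that every infinite Sidon sequence falls short of $N^{1/2}$ by a power of $\log N$ infinitely often. Chen [4] extended this to all even $t$; see O'Bryant [11] for recent work.

## 3 Two-Tower Hash Functions

The optimal function for a fixed domain sends a field element $\alpha$ to $(\alpha,\alpha^3,\ldots,\alpha^{2t-1})$. This vector does not change when the field is enlarged, so a tower of fields gives an extensible function. However, each extension at least doubles the degree. Just after a doubling, the field is twice as long as the inputs, and we again get rate $2t-1$.

We alternate between two towers whose degrees are offset by a factor of about $\sqrt2$. Storing both in full would cost more than it saves. But in a dependency among at most $2t$ inputs, one tower contributes at most half of them, and half of the powers suffice to detect that contribution. The remaining powers of the two towers can therefore occupy the same coordinates.

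For two finite codes, sharing checks in this way is Construction X4 of Sloane, Reddy and Chen [13]. What we add is the use of staggered towers, which keeps the sharing valid at all lengths at once.

We work in any characteristic, since Section 5 needs large primes. The following facts are standard.

**LEMMA 3.1.** *Let $K$ be a field of characteristic $p$, and let $u\ge1$.*

*(a) Suppose $p=2$. If $X\subseteq K$ has even size at most $2u$, and $\sum_{\alpha\in X}\alpha^e=0$ for $e=1,3,\ldots,2u-1$, then $X$ is empty.*

*(b) Suppose $p>u$. If two multisets in $K$ have the same size, at most $u$, and the same sums of $e$-th powers for $e=1,\ldots,u$, then they are equal.*

*Proof.* In (a), the power sum for $e=0$ vanishes because $|X|$ is even. Squaring shows that the power sums vanish for all $e\le2u$. If $X$ were nonempty, the nonsingular Vandermonde matrix $(\alpha^e)_{0\le e<|X|,\ \alpha\in X}$ would annihilate the all-ones vector. In (b), Newton's identities show that the two multisets are the roots of the same monic polynomial. ∎

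**The Towers.** Fix $t\ge3$ and a prime $p$ with $p=2$ or $p>t$. For $1\le j\le t$, put $e_j=2j-1$ if $p=2$, and $e_j=j$ otherwise. Let

$$u_0=\lceil (t-1)/2\rceil,\qquad u_1=\lfloor (t-1)/2\rfloor .$$

Both are positive, and $u_0+u_1=t-1$.

Choose positive integers $\ell_0<\ell_1<2\ell_0$ and set $\ell_{i+2}=2\ell_i$. Put $\rho_1=\ell_1/\ell_0$ and $\rho_0=2/\rho_1$, so that $\ell_i/\ell_{i-1}=\rho_{i\bmod2}$ for all $i\ge1$. Let $K_i$ be the field with $p^{\ell_i}$ elements. We have two towers,

$$K_0\subset K_2\subset K_4\subset\cdots\qquad\text{and}\qquad K_1\subset K_3\subset K_5\subset\cdots .$$

In the union of each tower, fix an ordered $\mathbb F_p$-basis whose first $\ell_i$ elements span $K_i$, for every $K_i$ in that tower. Write $[\gamma]$ for the coordinate sequence of a field element $\gamma$.

The *level* of $x\in\mathbb N$ is the least $i$ with $x<p^{\ell_i}$, and its *color* is $i\bmod2$. Let $\alpha(x)\in K_i$ be the element whose coordinates are the base-$p$ digits of $x$, least significant first. Distinct numbers of the same color give distinct elements of the same tower.

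**The Vectors.** A *register* is an infinite sequence of coordinates over $\mathbb F_p$. Our coordinate set consists of two *flag* coordinates, *private* registers $R_{c,j}$ for $c\in\{0,1\}$ and $1\le j\le u_c$, and one *shared* register. For $x$ of color $c$, with $\alpha=\alpha(x)$, define $v(x)$ as follows.

1. Flag $c$ is 1 and the other flag is 0.
2. Register $R_{c,j}$ holds $[\alpha^{e_j}]$ for $1\le j\le u_c$. The private registers of the other color are zero.
3. The shared register holds the $t-u_c$ sequences $[\alpha^{e_j}]$ with $u_c<j\le t$, interleaved: all their first coordinates, then all their second coordinates, and so on.

For a fixed color, the content of the shared register is an injective linear function of these $t-u_c$ powers. If $x$ has level $i$, it is supported in the first $(t-u_c)\ell_i$ coordinates.

**LEMMA 3.2.** *(a) If $p=2$, then $\sum_{x\in X}v(x)\ne0$ for every nonempty $X\subset\mathbb N$ of size at most $2t+1$.*

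*(b) If $p>t$, and $X,Y$ are multisets of $t$ natural numbers with $\sum_{x\in X}v(x)=\sum_{y\in Y}v(y)$, then $X=Y$.*

*Proof.* Write $X_c$ and $Y_c$ for the parts of color $c$.

(a) Suppose that $|X|\le 2t+1$ and the sum is zero. The flags show that each $|X_c|$ is even, say $|X_c|=2w_c$. Then $w_0+w_1\le t$. Since $(u_0+1)+(u_1+1)=t+1$, some color $c$ has $w_c\le u_c$.

Only $X_c$ contributes to the private registers of color $c$. Hence $\sum_{x\in X_c}\alpha(x)^{e_j}=0$ for $j\le u_c$, and $X_c$ is empty by Lemma 3.1(a).

Now only $X_{1-c}$ contributes to the shared register. That register and the private registers of color $1-c$ show that all $t$ power sums of $X_{1-c}$ vanish. Lemma 3.1(a), with $u=t$, shows that $X_{1-c}$ is empty too.

(b) The flags give $|X_c|\equiv|Y_c|\pmod p$. As $p>t$, the two sizes have a common value $w_c$, and $w_0+w_1=t$. Again some color has $w_c\le u_c$. Its private registers and Lemma 3.1(b) give $X_c=Y_c$. Cancel these terms from both sides. Then $X_{1-c}$ and $Y_{1-c}$ agree in all $t$ power sums, so they too are equal. ∎

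**Counting Coordinates.** Let $d=u_0-u_1$, which is 0 for odd $t$ and 1 for even $t$. Define

$$C_t=\frac{t+1+\sqrt{8(t-1)^2+d^2}}{2}. \tag{3.2}$$

For odd $t$ this is $1+(\sqrt2+\frac12)(t-1)$. For every $t\ge3$ we have $C_t<2t-1$ and $C_t<(\sqrt2+\frac12)t<1.915\,t$.

**LEMMA 3.3.** *For every $\epsilon>0$ there is a choice of $\ell_0,\ell_1$, independent of $p$, with the following property. There are coordinate sets $I_1\subseteq I_2\subseteq\cdots$ with $|I_n|\le(C_t+\epsilon)n+O(1)$ such that $v(x)$ is supported in $I_n$ whenever $x<p^n$.*

*Proof.* We will choose the degrees so that

$$(t-u_c)\rho_c>t-u_{1-c}\qquad(c=0,1). \tag{3.3}$$

Let $n>\ell_0$. Define $i$ by $\ell_{i-1}<n\le\ell_i$, and let $c=i\bmod2$. Take $I_n$ to consist of the two flags together with

- the first $n$ coordinates of $R_{c,1}$;
- the first $\ell_i$ coordinates of each of $R_{c,2},\ldots,R_{c,u_c}$;
- the first $\ell_{i-1}$ coordinates of each private register of color $1-c$;
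- the first $(t-u_c)\ell_i$ coordinates of the shared register.

For $n\le\ell_0$, put $I_n=I_{\ell_0+1}$. These sets are nested, by (3.3) in the case of the shared register.

Let $x<p^n$. If $x$ has color $c$, its level is at most $i$, and $R_{c,1}$ holds just the digits of $x$ because $e_1=1$. Otherwise its level is at most $i-1$, and it uses at most $(t-u_{1-c})\ell_{i-1}<(t-u_c)\ell_i$ initial coordinates of the shared register. In both cases $v(x)$ is supported in $I_n$. Moreover,

$$|I_n|=2+n+(t-1)\ell_i+u_{1-c}\,\ell_{i-1}\le 2+\bigl(1+(t-1)\rho_c+u_{1-c}\bigr)n. \tag{3.4}$$

It remains to choose the ratios. Put $D=\sqrt{8(t-1)^2+d^2}$ and consider

$$\rho_0=\frac{D+d}{2(t-1)},\qquad \rho_1=\frac{D-d}{2(t-1)}.$$

Their product is 2, and both exceed 1. For either color, the coefficient of $n$ in (3.4) is $1+D/2+(t-1)/2=C_t$.

These values satisfy (3.3). This is immediate if $d=0$, or if $c=1$. For $d=1$ and $c=0$, the condition reads $\rho_0>1+2/t$. It holds for $t=4$, where $\rho_0=(\sqrt{73}+1)/6>3/2$, and for $t\ge6$, where $\rho_0>\sqrt2>4/3$.

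All these inequalities are strict. We may therefore take $\ell_1/\ell_0$ to be a sufficiently close rational approximation of $\rho_1$. ∎

**THEOREM 3.1.** *For every $t\ge3$ and $\epsilon>0$ there is an extensible $(2t+1)$-universal hash function with*

$$s(n)\le(C_t+\epsilon)n+O(1),$$

*whose value at an $n$-bit input can be computed deterministically in time polynomial in $n$.*

*Proof.* Take $p=2$ and combine Lemmas 2.1, 3.2(a) and 3.3.

For the running time, note that $K_0$ and $K_1$ have constant size. Given a multiplication table for the basis of $K_i$, find a basis element $\gamma$ of absolute trace 1, and set $K_{i+2}=K_i[y]/(y^2+y+\gamma)$. Extend the basis by its multiples by $y$, and compute the new table from the old one. An $n$-bit input involves only fields of degree $O(n)$. The position of each coordinate in the seed is read off from the description of the sets $I_n$. ∎

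For $t=3$ the exponents are 1, 3 and 5. The resulting function is piecewise quadratic, so it keeps the property for which the Hankel function was designed.

**PROPOSITION 3.1.** *For every $\epsilon>0$ there is an extensible 7-universal hash function with $s(n)\le(2+2\sqrt2+\epsilon)n+O(1)$ that is range-summable over affine spaces.*

*Proof.* Use Theorem 3.1 with $t=3$. Squaring is $\mathbb F_2$-linear, so the coordinates of $\alpha$, $\alpha\cdot\alpha^2$ and $\alpha\cdot\alpha^4$ have degree at most 2 in those of $\alpha$. On the $n$-bit inputs of level $i$, the hash function therefore agrees with a polynomial $Q_i$ of degree at most 2. Its coefficients can be computed from the seed and the multiplication table.

Level 0 is a linear subspace. Each later level is the set difference of the subspaces $\{x<2^{\ell_i}\}$ and $\{x<2^{\ell_{i-1}}\}$. A sum over an affine subspace of $\mathbb F_2^n$ is thus a signed sum of $O(\log n)$ terms, each of which counts the ones of a quadratic polynomial on an affine space. Each count takes polynomial time [8]; this is also the second-order case of the algorithm in [3]. ∎

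## 4 Goppa Hash Functions

For small $t$, a better rate can be had if we give up efficient evaluation. The argument in this section is Cilleruelo's [6], which builds on Ruzsa's [12]. We transfer it to $\mathbb F_2$ by replacing discrete logarithms of primes with logarithmic derivatives of irreducible polynomials. The step that saves a factor of two is the one used for binary Goppa codes [9, 10].

Fix $t\ge2$ and $C>G_t$. For each $j\ge1$, independently choose a uniformly random irreducible polynomial $q_j\in\mathbb F_2[z]$ of degree $j$. There are at least $2^j/(2j)$ choices.

Put $m_J=J(J+1)/2$ and $n_J=\lfloor m_J/C\rfloor$. We use only $J\ge J_0$, where $J_0$ is large enough that $n_J>J$ and $n_J$ is strictly increasing from there on. Let $P_J$, the set of polynomials of *level* $J$, consist of all irreducible polynomials of degree $n_J$.

There is one flag for each level, and one $j$-bit block of coordinates for each $j\ge1$. For $f\in P_J$, the vector $v(f)$ has flag $J$ equal to 1, and holds $f'/f\bmod q_j$ in block $j$ for every $j\le J$. All its other coordinates are zero. The quotient is defined because $f$ is irreducible of degree greater than $J$.

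Call a nonempty set of at most $2t+1$ polynomials *bad* if its vectors sum to zero.

**LEMMA 4.1.** *There is a $\delta>0$ such that, for all large $J$, the expected number of bad sets with highest level $J$ is at most $2^{(1-\delta)n_J}$.*

*Proof.* Let $X$ be bad, with highest level $J$ and lowest level $L$. By the flags, $X$ has an even number of members at each level. In particular $|X|\le2t$.

For $j\le J$, let $F_j$ be the product of the members of level at least $j$. Block $j$ of the sum is $F_j'/F_j\bmod q_j$, so

$$q_j\mid F_j'\qquad(1\le j\le J). \tag{4.5}$$

Each $F_j$ is squarefree and nonconstant, so $F_j'\ne0$.

For $j\le L$ we have $F_j=F_1$. A derivative in $\mathbb F_2[z]$ has only even powers of $z$ and is therefore a square. Hence $(q_1\cdots q_L)^2$ divides $F_1'$. At least two members of $X$ have level $L$, so

$$2Cn_L\le2m_L\le\deg F_1\le2(t-1)n_J+2n_L .$$

Thus $X$ has two members of degree at most $(t-1)n_J/(C-1)$, and at most $2t-2$ others of degree at most $n_J$. This description does not involve the $q_j$. The number of sets fitting it is

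$$O\bigl(2^{\,2(t-1)n_J\,C/(C-1)}\bigr).$$

Fix such a set with highest level $J$. The nonzero polynomial $F_j'$ has at most $2tn_J/j$ irreducible factors of degree $j$. Since $J=O(\sqrt{n_J})$, the probability of (4.5) is at most

$$\prod_{j\le J}4tn_J\,2^{-j}=(4tn_J)^J\,2^{-m_J}=2^{-(C-o(1))n_J}.$$

Finally, $2(t-1)C/(C-1)-C<1$ is equivalent to $C^2-2(t-1)C-1>0$, which holds because $C>G_t$. ∎

**THEOREM 4.1.** *For every $t\ge2$ and $\epsilon>0$ there exists an extensible $(2t+1)$-universal hash function of rate at most $G_t+\epsilon$.*

*Proof.* Take $C=G_t+\epsilon$, and let $b_J$ be the number of bad sets with highest level $J$. By Lemma 4.1, the series $\sum_Jb_J/|P_J|$ has finite expectation. Fix a choice of the $q_j$ for which it converges. Then $b_J\le|P_J|/2$ for all large $J$.

Delete one member of highest level from each bad set, and number the surviving polynomials $0,1,2,\ldots$ in order of level. No bad set survives, and each large level $J$ retains at least $2^{n_J}/(4n_J)$ polynomials. The first $2^n$ survivors therefore have level at most $J$, for some $J$ with $n_J=n+O(\sqrt n)$. They use at most $J+m_J=Cn+O(\sqrt n)$ coordinates. Now apply Lemma 2.1. ∎

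Since $G_2=1+\sqrt2<3$, the rate of the Hankel function is not optimal. We make no claim that the function of Theorem 4.1 can be evaluated or range-summed efficiently.

The bound $G_t$ is smaller than $C_t$ for $3\le t\le12$. For $t\ge13$ we have $8(t-1)^2+1<(3t-5)^2$, and hence

$$C_t<2t-2<G_t. \tag{4.6}$$

## 5 Applications

We now turn the vectors of Section 3 into integers by reading their coordinates as digits. The base must be about $tp$ to prevent carries, and the loss from this becomes negligible when $p$ is large.

**THEOREM 5.1.** *For every $t\ge3$ and $\epsilon>0$ there is an infinite $B_t$ sequence $A=\{a(x):x\in\mathbb N\}$ with*

$$A(N)\ge N^{1/C_t-\epsilon}\qquad\text{for all sufficiently large }N.$$

*The map $x\mapsto a(x)$ is injective and can be computed deterministically in time polynomial in the length of $x$.*

*Proof.* Let $\eta>0$, and take $\ell_0,\ell_1$ from Lemma 3.3 with $\eta$ in place of $\epsilon$. Only their ratio matters, so we may assume that both are even. Let $p>t$ be prime, and put $q=tp$.

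Number the coordinates $0,1,2,\ldots$ so that each $I_n$ is an initial segment. Represent elements of $\mathbb F_p$ by $0,\ldots,p-1$, and define

$$a(x)=\sum_{r\ge0}v(x)_r\,q^r .$$

The flags make $a(x)$ positive. The flags and the register $R_{c,1}$ determine $x$, so $a$ is injective.

Adding $t$ of these numbers in base $q$ produces no carries. If two such sums are equal, the corresponding sums of vectors agree over the integers, and hence modulo $p$. Lemma 3.2(b) shows that the two multisets coincide. Thus $A$ is a $B_t$ sequence.

For $x<p^n$ we have $a(x)<q^{|I_n|}\le q^{(C_t+\eta)n+O(1)}$. Given $N$, take the largest $n$ for which this last bound is at most $N$. We obtain

$$A(N)=\Omega(N^\theta),\qquad \theta=\frac1{C_t+\eta}\cdot\frac{\log p}{\log(tp)} .$$

For small $\eta$ and large $p$, we have $\theta>1/C_t-\epsilon$.

To compute $a(x)$ we need the towers. Find a nonsquare in each of $K_0$ and $K_1$ by exhaustive search. Given a nonsquare $\gamma\in K_i$, put $K_{i+2}=K_i(\sqrt\gamma)$. Since $\ell_i$ is even, $-1$ is a square in $K_i$, so the norm $-\gamma$ of $\sqrt\gamma$ is a nonsquare. Hence $\sqrt\gamma$ is a nonsquare in $K_{i+2}$, and the process continues. The rest of the computation is as in Theorem 3.1. ∎

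By (4.6), the exponent improves on that of [6] for every $t\ge13$. It exceeds the greedy exponent for every $t\ge3$. Table 1 compares the three.

| $t$ | Greedy, $2t-1$ | Previous [6], $G_t$ | New, $C_t$ |
|---|---|---|---|
| 3 | 5 | 4.24 | 4.83 |
| 13 | 25 | 24.04 | 23.97 |
| 25 | 49 | 48.02 | 46.94 |
| 101 | 201 | 200.00 | 192.42 |
| $t\to\infty$ | $2t-O(1)$ | $2t-O(1)$ | $(\sqrt2+\frac12)t-O(1)$ |

*Table 1: Reciprocals of the density exponents of infinite $B_t$ sequences, up to an arbitrarily small $\epsilon$. Smaller is better. By Sections 2–4, the same numbers bound the rates of extensible $(2t+1)$-universal hash functions.*

## 6 Conclusion

A $(2t+1)$-universal hash function need not double its seed in order to work without a bound on its inputs. Two staggered field towers that share half of their checks bring the rate below $1.915\,t$ for every $t\ge3$, with polynomial-time evaluation. As $t$ grows, the same construction improves the density exponent of infinite $B_t$ sequences by a factor tending to $4/(1+2\sqrt2)\approx1.045$.

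**Future Work.** The optimal rate lies between $t$ and $\min(C_t,G_t)$ for $t\ge3$, and we do not know whether it is $(1+o(1))t$. Our method does not improve Ruzsa's exponent for Sidon sequences. We also do not know whether an extensible 5-universal function can be range-summable and have rate below the Hankel function's 3.

## Appendix

We show that, for even $t$, no extensible function matches the fixed-domain seed length $tn+O(1)$. This is the analogue of the theorems of Erdős [14] and Chen [4], and it follows their idea of adding contributions from many scales. The hash function is not assumed to be linear in its seed.

**THEOREM A.1.** *Let $t\ge2$ be even. Every extensible $2t$-universal hash function satisfies*

$$\sum_{n=n_0}^{2n_0}2^{\,tn-s(n)}=O(1)$$

*for all large $n_0$. In particular, $s(n)\ge tn+\log_2n-O(1)$ for infinitely many $n$.*

*Proof.* For a finite set $T\subset\mathbb N$, let $\chi_T(\sigma)=\prod_{x\in T}(-1)^{h(x;\sigma)}$. By $2t$-universality, the functions $\chi_T$ with $|T|=t$ are orthonormal.

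Put $m=s(n_0)$, and let $\Pi$ be the orthogonal projection onto functions of the first $m$ seed bits. It has rank $2^m$, so

$$\sum_{|T|=t}\|\Pi\chi_T\|^2\le2^m. \tag{A.1}$$

The sets $T\subseteq[0,2^{n_0})$ alone contribute $\binom{2^{n_0}}t$ to this sum. Hence $2^{tn_0}=O(2^m)$.

Let $\sigma,\sigma'$ be uniform seeds that share their first $m$ bits and are otherwise independent. Put $y_x=(-1)^{h(x;\sigma)+h(x;\sigma')}$. Then

$$\|\Pi\chi_T\|^2=\mathbb E\prod_{x\in T}y_x .$$

Fix $n$ with $n_0\le n\le2n_0$, and let $M=2^{n-1}$. Let $E_j$ be the $j$-th elementary symmetric polynomial in the $M$ signs $y_x$ with $2^{n-1}\le x<2^n$, and write $S=E_1$. Since $y_x^2=1$,

$$S\,E_j=(j+1)E_{j+1}+(M-j+1)E_{j-1}.$$

By induction, $t!\,E_t=S^t+\sum_{i=1}^{t/2}c_iS^{t-2i}$ with $|c_i|=O(M^i)$. If $S^2$ exceeds a large constant times $M$, the lower-order terms total at most $S^t/2$ in absolute value. Otherwise they are $O(M^{t/2})$. In either case,

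$$t!\,E_t\ge S^t/2-O(M^{t/2}).$$

With probability $2^{m-s(n)}$ the two seeds agree on their first $s(n)$ bits, and then $S=M$. As $t$ is even, $S^t$ is never negative. Therefore

$$\mathbb E\,E_t\ge\Omega\bigl(2^{\,m+tn-s(n)}\bigr)-O\bigl(2^{tn/2}\bigr).$$

The left side is the part of the sum (A.1) over sets $T\subseteq[2^{n-1},2^n)$. These families are disjoint for different $n$. Summing over $n_0\le n\le2n_0$, the error terms total $O(2^{tn_0})=O(2^m)$. Dividing by $2^m$ gives the first claim.

One of the $n_0+1$ terms is then $O(1/n_0)$, which gives the second. ∎
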